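# SGD Saturates Again on Unshuffled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In least squares learning, tail-averaging removes the saturation of stochastic gradient descent (SGD) when minibatches are drawn at random. We ask what happens when an i.i.d. sample is read in its stored order, and that order depends on the data, as it does after sorting. Saturation returns, and no averaging weights or constant step-size remove it. We determine the best worst-case risk after $P$ passes over $n$ points, up to constants except at the critical smoothness values. For orders that ignore the labels, a step-size warm-up moves the saturation point from source exponent $1/2$ to $3/2$, and to $5/2$ if the sample can also be read backwards. No choice of per-pass step-sizes and directions goes further.

## 1 Introduction

A learning method *saturates* when its rate stops improving as the target becomes smoother. Uniformly averaged SGD has this defect [2]. Mücke, Neu and Rosasco [1] traced it to the weight given to early iterates. They proved that tail-averaged minibatch SGD attains the optimal rate at every smoothness, in one pass. Like the analyses in [3, 4], theirs requires random minibatches. They also list the cyclic strategy, which reads the data repeatedly in a fixed order. Its learning properties were studied in [5], for data arriving as an i.i.d. sequence.

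Stored data are often sorted by a feature or grouped by label. This has no effect on ridge regression or batch gradient descent (GD), but it does affect SGD. Arbitrary orders have been studied for training objectives [6, 7, 8], for ill-posed systems of equations [9] and in continual learning [10]. To our knowledge, it has not been asked whether tail-averaging still beats saturation on such data, or how many passes the optimal learning rate requires.

We answer both questions with matching upper and lower bounds. The order adds one term to the usual bias and variance. Its size depends on whether the order uses the labels, whether the step-size may change between passes, and whether passes may run backwards. Tail-averaging attains the upper bounds, while the lower bounds hold for all nonnegative averaging weights.

Section 2 gives the setting, and Section 3 explains the effect on an example. Section 4 states and discusses the results. Proofs are in the appendices.

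## 2 Least Squares Learning from a Stored Sample

### 2.1 The learning problem

Let $(X,Y)$ take values in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable infinite-dimensional Hilbert space. Write $\Sigma=\mathbb E[X\otimes X]$ and $\mathcal N(\lambda)=\operatorname{Tr}[\Sigma(\Sigma+\lambda)^{-1}]$. Fix $r\ge0$ and $\nu\in(0,1]$.

**Assumption 1.** Almost surely, $\|X\|\le1$, $|Y|\le 1$ and $\mathbb E[Y\mid X]=\langle w_*,X\rangle$.

**Assumption 2.** We have $w_*=\Sigma^rv_*$ with $\|v_*\|\le1$, and $\mathcal N(\lambda)\le2\lambda^{-\nu}$ for $0<\lambda\le1$.

These are the conditions of [1], with normalized constants and a well-specified model. The excess risk is $\mathcal E(w)=\|\Sigma^{1/2}(w-w_*)\|^2$. Its optimal rate from $n$ i.i.d. observations is [11, 12]
$$\tau_n^{-(2r+1)},\qquad \tau_n=n^{1/(2r+1+\nu)}.$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$ and $\nu$.

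### 2.2 Orders, passes and averages

An *order* permutes the sample as a measurable function of the sample. It is *label-blind* if it depends on the inputs only.

The ordered sample is cut into $m=n/b$ consecutive blocks of size $b$. A *pass* visits all blocks, forwards or backwards. Starting from $w_0=0$, a visit to block $I$ performs
$$w_t=w_{t-1}+\frac\gamma b\sum_{i\in I}\big(y_i-\langle w_{t-1},x_i\rangle\big)x_i .$$
The step-size $\gamma\in(0,1]$ is fixed within each pass. We set $q=1$ for *one-way* reading, where every pass is forward. We set $q=2$ for *two-way* reading, where any sequence of directions is allowed. The output is
$$\bar w=\sum_{t\ge1}\alpha_tw_t,\qquad \alpha_t\ge0,\quad\sum_t\alpha_t=1 .$$

A *tuning* is a deterministic choice of $b$, step-sizes, directions and weights. We study
$$\mathcal R(n,P)=\inf_{\text{tunings}}\ \sup_{\text{distributions, orders}}\ \mathbb E\,\mathcal E(\bar w).$$
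Distributions satisfy Assumptions 1 and 2. Tunings use at most $P$ passes and have $m\ge12$ blocks. Some restriction on $m$ is needed, because $m=1$ is batch GD.

## 3 An Appetizer: Two Inputs and No Noise

The calculation in this section is informal. Appendix B makes it rigorous.

Take two equally frequent inputs $x_\pm=(1,\pm\theta)/\sqrt2$, with $\theta$ small, and let $w_*=(1,0)$. This target is an eigenvector of $\Sigma$, so it satisfies every source condition. Store all copies of $x_+$ first. Let $\eta=\gamma m\le1$ be the total step of a pass, and put $\tau=\eta P$.

Each update moves $w$ along $x_+$ or $x_-$, and reaching $w_*$ requires equal total movement along the two. But the input that is read first sees larger residuals. Suppose half a pass multiplies the error in the first coordinate by $\pi$, so that $1-\pi\asymp\eta$. Then $x_+$ receives the share $1/(1+\pi)$ of the movement and $x_-$ receives $\pi/(1+\pi)$. The second coordinate, which started at its correct value, is left at about
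$$\theta\,\frac{1-\pi}{1+\pi}\asymp\theta\eta .$$
Its eigenvalue is $\theta^2/2$, so for $\theta^2\asymp1/\tau$ this error survives the whole run. It costs
$$\theta^4\eta^2\asymp\eta^2/\tau^2=P^{-2}.$$

The step-size has cancelled. Discarding early iterates does not help either, because the later ones inherit the error.

Two remedies suggest themselves. The error is created at the start, so the first steps should be small. Also, reversing every other pass reduces the imbalance from order $\eta$ to order $\eta^2$. We now determine how far these remedies go.

## 4 Main Results and Discussion

For the upper bounds, a *round* is a forward pass if $q=1$, and a forward pass followed by a backward pass if $q=2$. We run stages $j=0,\dots,J$ and put $\tau=2^J$. Stage $j$ consists of $K_j$ rounds with step-size
$$\gamma_j=\frac{\eta_j}{qm},\qquad \eta_j=\frac{2^j}{K_j}.$$
The output is the uniform average of the iterates of the last stage. The choice $K_j=2^jK_0$ gives constant-step SGD averaged over roughly the second half of the run.

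**Theorem 1.** *There are absolute constants $C_0,\bar\eta>0$ such that the following holds. Let Assumptions 1 and 2 hold, let $\tau^{1+\nu}\le n$, and let $\eta_j\le\bar\eta$ for all $j$. Put*
$$\rho_j=\eta_j^q+\gamma_j,\qquad B=\frac1\tau\sum_{j=0}^J\rho_j\,2^{j(1/2-r)}\exp\Big(C_0\sum_{i=j}^J\rho_i\Big).$$
*Then, for every order and every block size,*
$$\mathbb E\,\mathcal E(\bar w)\lesssim\tau^{-(2r+1)}+\frac{\tau^\nu}{n}+B^2+\max_j\rho_j^2 .$$
*The last term can be omitted if the order is label-blind.*

The first two terms are the bias and variance of GD. The third is the effect seen in Section 3. The fourth arises because an order that sees the labels can group the noise by sign. Our main result shows that optimizing this bound gives the true rate.

**Theorem 2.** *Let $n$ exceed an absolute constant, let $P\ge1$ and let $q\in\{1,2\}$. Then*
$$\mathcal R(n,P)\asymp\min_{1\le\tau\le P}\Big[\tau^{-(2r+1)}+\frac{\tau^\nu}n+\mathcal O(\tau,P)\Big],\tag{1}$$
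*with the following ordering error $\mathcal O$.*

| Case | Orders | Step-sizes | $\mathcal O(\tau,P)$ |
|---|---|---|---|
| (i) | arbitrary | constant, or chosen per pass | $(\tau/P)^{2q}$ |
| (ii) | label-blind | constant | $\tau^{-2}(\tau/P)^{2q}$ |
| (iii) | label-blind | chosen per pass | $\tau^{-2}P^{-2q}$ |

*The lower bounds hold for every $r\ge0$. The upper bounds exclude $r=1/2$ in (ii) and $r=q+1/2$ in (iii).*

The distribution classes are nested. At the excluded values, the upper bound therefore holds with any smaller $r$, so the exponent is still sharp.

The first two terms in (1) are of optimal order only when $\tau\asymp\tau_n$. Solving for $P$ gives the following.

**Corollary 1.** *Outside the excluded values, the number of passes that is necessary and sufficient for the optimal rate is of order $\tau_n^{\,e}$, with $e$ as follows.*

| Case | One-way | Two-way |
|---|---|---|
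| (i) | $r+\frac32$ | $\frac r2+\frac54$ |
| (ii) | $\max\{1,\,r+\frac12\}$ | $\max\{1,\,\frac r2+\frac34\}$ |
| (iii) | $\max\{1,\,r-\frac12\}$ | $\max\{1,\,\frac r2-\frac14\}$ |

For comparison, one pass suffices with random minibatches, and order $\tau_n$ passes suffice for batch GD [1].

**Saturation that averaging cannot remove:** For one-way reading in case (ii), equation (1) becomes
$$\mathcal R(n,P)\asymp n^{-\frac{2r+1}{2r+1+\nu}}+P^{-\min\{2r+1,\,2\}} .$$
The second term has the saturated exponent of uniformly averaged GD, although the weights are now optimized. It already occurs for noiseless data in the plane, sorted by one coordinate.

**The benefit of warm-up:** Case (iii) is attained by roughly doubling the step-size from one stage to the next. As $n\to\infty$, the rate becomes $P^{-\min\{2r+1,\,2q+2\}}$. Saturation thus moves to $r=3/2$ for one-way reading and to $r=5/2$ for two-way reading. Against orders that use the labels, no schedule improves on a constant step-size.

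**Directions and minibatches:** Alternating the direction of the passes was proposed for finite sums in [13], and symmetric sweeps are classical for Kaczmarz methods [9]. Theorem 2 shows that no other pattern of directions has a better rate. This resembles the second-order barrier for splitting methods with positive steps [14]. Minibatching does not help as long as $b\le n/12$, since $b=1$ attains all the upper bounds.

**Comparison to previous work:** For smooth convex training objectives, cyclic SGD has the rate $P^{-2/3}$ [8]. Case (i) has this exponent when $r=0$ and $q=1$. Under strong convexity the sharp rate is $P^{-2}$ [6, 7]. That obstruction comes from nonzero component gradients at the optimum, whereas ours in (ii) and (iii) holds when they all vanish. For random sampling, Zhao, Li and Gu [15] showed that fluctuations during the burn-in move error from fast to slow directions. Section 3 describes a systematic version of that transfer.

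**Scope:** The lower bounds are worst-case, and the hard distribution depends on the tuning. They do not cover signed weights, momentum, or step-sizes that vary within a pass.

## A Analysis of the Upper Bounds

As in [1, 3], we compare SGD with a batch iteration. Here the comparison is deterministic.

Let $\varepsilon_i=y_i-\langle w_*,x_i\rangle$, so that $|\varepsilon_i|\le2$. Let $\hat\Sigma$ and $\hat\xi$ be the sample means of $x\otimes x$ and $\varepsilon x$. A round has $N=qm$ steps. Let $A_i$ and $\xi_i$ be the corresponding means over the block used in step $i$. Define the herding discrepancy (cf. [16])
$$D=\max_{i\le N}\Big\|\frac1N\sum_{l\le i}\xi_l\Big\|\le2,\qquad\text{and}\qquad \zeta=\min\{D,\ \max_j\rho_j\}.$$
For a label-blind order, the reordered noises are independent and centered given the inputs. Doob's inequality then gives
$$\mathbb E[D^2\mid x_1,\dots,x_n]\lesssim1/n.\tag{2}$$
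This covers $q=2$, since a partial sum reaching into the backward pass is twice the forward total minus a forward partial sum.

### A.1 One round vs. GD

**Lemma 1.** *Consider a round with $\eta=N\gamma\le1/2$, and put $\rho=\eta^q+\gamma$. If $w-w_*$ equals $\delta$ at its start, then at its end it equals*
$$\delta+\eta\big(I-\tfrac\eta2\hat\Sigma\big)(\hat\xi-\hat\Sigma\delta)+\eta\hat\Sigma^{1/2}f,\qquad \|f\|\le C\big(\rho\|\hat\Sigma^{1/2}\delta\|+\zeta\big).\tag{3}$$
*Its average over the round is within distance $C(\|\hat\Sigma^{1/2}\delta\|+\|\hat\xi\|+\zeta)$ of $\delta$. Here $C$ is absolute.*

*Proof.* We have $0\preceq A_i\preceq I$ and $\frac1N\sum A_i=\hat\Sigma$. By Cauchy–Schwarz, any vectors $z_i$ satisfy
$$\frac1N\sum_iA_iz_i=\hat\Sigma^{1/2}f\quad\text{for some $f$ with}\quad\|f\|^2\le\frac1N\sum_i\|z_i\|^2.\tag{4}$$
Also $\frac1N\sum\|A_i\delta\|^2\le\|\hat\Sigma^{1/2}\delta\|^2$.

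Put $d_i=\xi_i-A_i\delta$, $U_i=\gamma\sum_{l\le i}d_l$ and $\omega=D+\|\hat\Sigma^{1/2}\delta\|$. Then $\|U_i\|\le\eta\omega$ and $U_N=\eta(\hat\xi-\hat\Sigma\delta)$. The displacement after $i$ steps satisfies $\Delta_i=U_i-\gamma\sum_{l\le i}A_l\Delta_{l-1}$. Hence
$$\|\Delta_i\|\le2\eta\omega,\qquad\|\Delta_i-U_i\|\le2\eta^2\omega,$$
and
$$\Delta_N=\big(I-\tfrac\eta2\hat\Sigma\big)U_N-\frac\eta N\sum_iA_i\big(\Delta_{i-1}-\tfrac12U_N\big).$$
For $q=1$, both claims follow from these bounds and (4).

For $q=2$, replace $\Delta_{i-1}$ by $U_{i-1}$, at a cost of $2\eta^2\omega$ in $\|f\|$. The round is a palindrome, so $A_{N+1-i}=A_i$ and $U_{N-i}=U_N-U_i$. Pairing steps $i$ and $N+1-i$ gives
$$\sum_iA_i\big(U_{i-1}-\tfrac12U_N\big)=-\frac\gamma2\sum_iA_id_i,\qquad \frac1N\sum_{i=1}^NU_i=\frac{N+1}{2N}U_N .$$
The first identity gives (3), by (4) and the bound $\gamma\|\xi_i\|\le2\min\{\gamma,\eta D\}$. The second gives the claim on the average. ∎

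### A.2 Propagation across stages

Let $\delta_k$ be the error at the start of round $k$. Let $v_k$ follow recursion (3) with $f=0$, from $v_0=-w_*$, and put $e_k=\delta_k-v_k$.

For a sequence $(u_k)$, let $[u]_j$ be the root mean square of $\|(\hat\Sigma+2^{-j})^{1/2}u_k\|$ over the rounds of stage $j$. Let $|f|_j$ be the root mean square of $\|f_k\|$ over that stage. The next lemma is a discrete form of parabolic maximal regularity.

**Lemma 2.** *For an absolute constant $C$, we have $[e]_j\le C\sum_{i\le j}2^{i-j}|f|_i$.*

*Proof.* By linearity and the triangle inequality, assume that $f$ vanishes outside stage $i$. Squared norms add over eigenvectors of $\hat\Sigma$, so it suffices to treat one eigenvalue $\sigma\in(0,1]$. There,
$$e_{k+1}=(1-a)e_k+\eta\sqrt\sigma f_k,\qquad \eta\sigma/2\le a\le\eta\sigma .$$
Convexity of the square gives $e_{k+1}^2\le(1-\eta\sigma/2)e_k^2+2\eta f_k^2$. Summing over rounds,
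$$\sup_ke_k^2\le2^{i+1}|f|_i^2,\qquad\sum_k\eta\sigma e_k^2\le2^{i+2}|f|_i^2 .$$
Thus $[e]_j^2\le6\cdot2^{i-j}|f|_i^2$, which settles $j\in\{i,i+1\}$.

Let $j\ge i+2$. At the end of stage $i$ we have $|e|\le\sqrt\sigma\,2^i|f|_i$. Stage $j-1$ multiplies this by at most $\exp(-\sigma2^{j-2})$. Finally, $(\sigma+2^{-j})\sigma\exp(-\sigma2^{j-1})\le C4^{-j}$. ∎

Combining Lemmas 1 and 2,
$$2^j[e]_j\le C\sum_{i\le j}2^i\big(\rho_i[e]_i+\rho_i[v]_i+\zeta\big).$$
Take $C\ge1$, set $C_0=2C$, and choose $\bar\eta$ so that $\exp(2C_0\bar\eta)\le\sqrt2$. Since $\rho_i\le2\bar\eta$, we have $(1-C\rho_i)^{-1}\le\exp(C_0\rho_i)$. The discrete Gronwall inequality yields
$$[e]_J\lesssim\sum_{j\le J}2^{j-J}\big(\rho_j[v]_j+\zeta\big)E_j,\qquad E_j:=\exp\Big(C_0\sum_{i\ge j}\rho_i\Big)\le2^{(J-j+1)/2}.\tag{5}$$

### A.3 Proof of Theorem 1

We use facts (F1)–(F3) from Appendix C. Write $\Sigma_\lambda=\Sigma+\lambda$, $\hat\Sigma_\lambda=\hat\Sigma+\lambda$ and $\Gamma=\Sigma-\hat\Sigma$. Set
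$$Z=\sqrt\tau\,\|\Sigma_{1/\tau}^{-1/2}\Gamma\|_{HS},\qquad\Xi=1+Z+Z^2,\qquad W=\|\Sigma_{1/\tau}^{-1/2}\hat\xi\|+\|\Gamma\|_{HS}.$$
The summands of $\Sigma_{1/\tau}^{-1/2}\Gamma$ and $\Sigma_{1/\tau}^{-1/2}\hat\xi$ have norm $\lesssim\sqrt\tau$ and second moment $\lesssim\mathcal N(1/\tau)$. By (F1) and $\tau^{1+\nu}\le n$, every fixed moment of $\Xi$ is bounded, and $\mathbb EW^4\lesssim(\tau^\nu/n)^2$.

The second-order decomposition of [17],
$$\hat\Sigma_\lambda^{-1}\Sigma_\lambda=I+\Sigma_\lambda^{-1}\Gamma+\hat\Sigma_\lambda^{-1}\Gamma\Sigma_\lambda^{-1}\Gamma,$$
together with (F2), gives
$$\|\hat\Sigma_\lambda^{-a}\Sigma_\lambda^a\|\le\Xi^a\qquad(0\le a\le1,\ \lambda\ge1/\tau).\tag{6}$$

We have $v_k=-\Pi_k(\hat\Sigma)w_*+G_k(\hat\Sigma)\hat\xi$. Here $\Pi_k$ is the product of the factors $1-\eta\sigma(1-\eta\sigma/2)$ over earlier rounds, and $G_k=(1-\Pi_k)/\sigma$. In stage $j$, the earlier values of $\eta$ sum to a number in $[2^j-1,2^{j+1}]$. So, with $\lambda=2^{-j}$,
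$$0\le\Pi_k(\sigma)\le2\exp(-\sigma/(2\lambda)),\qquad0\le G_k(\sigma)\le3/(\sigma+\lambda).$$
For the term containing $w_*$, use (6) with $a=r$ if $r\le1$, and (F3) if $r>1$. For the noise term, use (6) with $a=1/2$. This gives
$$[v]_j\lesssim\Xi\big(2^{-j(r+1/2)}+W\big).$$
Insert this into (5). The terms in $W$ and $\zeta$ sum geometrically, so
$$[\delta]_J\lesssim\Xi\big(\tau^{-r-1/2}+W+B+\zeta\big).$$
By (6), the last claim of Lemma 1, and $\|\hat\xi\|\le\sqrt2\,W$,
$$\mathcal E(\bar w)\lesssim\Xi^3\big(\tau^{-(2r+1)}+W^2+B^2+\zeta^2\big).$$
Take expectations, using Cauchy–Schwarz for $\Xi^3W^2$. In general $\zeta\le\max_j\rho_j$. For label-blind orders use $\zeta\le D$ and (2), noting that $\Xi$ depends only on the inputs. ∎

### A.4 The upper bounds in Theorem 2

Up to constants, the minimum in (1) is attained at some $\tau\le\tau':=n^{1/(1+\nu)}$. Indeed, beyond $\tau'$ the second term exceeds $1/\tau'$. At $\tau'$ the first two terms are at most $1/\tau'$, and $\mathcal O$ is either nondecreasing or at most $1/\tau'$.

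If this $\tau$ is bounded, the claim is $\mathcal R\lesssim1$, which follows by letting $\gamma\to0$. Otherwise we may shrink $\tau$ by a constant factor and assume $\tau=2^J\le c_*P$, for any small constant $c_*$.

Take $b=1$. Then $\gamma_j\le1/n$ and $J\le\log_2n$. Replacing $\rho_j$ by $\eta_j^q$ in Theorem 1 therefore costs only a constant factor and an additive $O(n^{-2})$.

*Case (i).* Take $K_j=2^j\lfloor P/(2q\tau)\rfloor$, so that $\eta_j=\eta\asymp\tau/P$. The bound on $E_j$ in (5) gives $B\lesssim\eta^q(J+1)/\sqrt\tau\lesssim\eta^q$.

*Case (ii).* Use the same tuning. If $r<1/2$ and $c_*$ is small, the terms of $B$ grow geometrically, so $B\lesssim\tau^{-r-1/2}$. If $r>1/2$, we may assume $\mathcal O(\tau,P)\le\tau^{-(2r+1)}$, because $\mathcal O$ is nondecreasing in $\tau$. Then $\eta^q(J+1)\lesssim\tau^{1/2-r}(J+1)\lesssim1$. Hence $E_j\lesssim1$ and $B\lesssim\eta^q/\tau$.

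*Case (iii).* Fix $0<\vartheta<\min\{1,|q+\frac12-r|/q\}$, and take
$$K_j=\big\lceil cP\,2^{-\vartheta\min(j,J-j)}\big\rceil,\qquad\text{so that}\qquad\eta_j\le\frac\tau{cP}\,2^{-(1-\vartheta)(J-j)} .$$
Choose $c$ small, and then $c_*$ small. The run then uses at most $P$ passes, with $\eta_j\le\bar\eta$ and $E_j\lesssim1$. Finally,
$$B\lesssim\frac1{\tau P^q}\sum_j2^{j(q+1/2-r)+q\vartheta\min(j,J-j)}\lesssim\frac{1+\tau^{q+1/2-r}}{\tau P^q}\le\frac1{\tau P^q}+\tau^{-r-1/2}.\qquad∎$$

## B Lower Bounds

Fix a tuning, and number its passes $k=0,1,\dots$ For a pass with step-size $\gamma$, put
$$g=\gamma/2,\qquad p=1-g,\qquad h=1-p^m .$$
Then $\frac12\min\{1,gm\}\le h\le\min\{1,gm\}$. Let $h_k$ be the value of $h$ in pass $k$, and let $H_k=\sum_{i<k}h_i$.

Let $\ell$ be a median pass: the iterates of passes $k\le\ell$ carry weight at least $1/2$, and so do those of passes $k\ge\ell$. Define
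$$\tau=1+H_\ell\in[1,P].$$

**Proposition 1.** *For $n$ above an absolute constant, the worst-case risk of the tuning is at least a constant times each of the following quantities. Parts (b)–(d) assume $\tau\ge6$.*

- *(a) $\tau^{-(2r+1)}$, for label-blind orders.*
- *(b) $\tau^{-2}P^{-2q}$, for label-blind orders. This improves to $\tau^{-2}(\tau/P)^{2q}$ if the step-size is constant.*
- *(c) $(\tau/P)^{2q}$, for arbitrary orders.*
- *(d) $\min\{1,\tau^\nu/n\}$, for label-blind orders.*

The right side of (1) is at most $3$, and (a) gives a constant lower bound when $\tau<6$. So the proposition implies the lower bounds in Theorem 2.

### B.1 Sorted inputs: parts (a) and (b)

Let $X=(1,\chi\sqrt\mu)/\sqrt2$ with a uniform sign $\chi$, and let $Y=\langle w_*,X\rangle$. Here $\mu\le\mu_0$, a small absolute constant. Then $\Sigma=\operatorname{diag}(1,\mu)/2$ and $\mathcal N\le2$.

With probability at least $1/3$, at least $n/2+2$ signs are positive. On this event, order the sample as in Lemma 4 of Appendix C. For $q=1$ this sorts it by the second coordinate.

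In the coordinates $u=(w_*-w)_1$ and $z=\sqrt\mu\,(w-w_*)_2$, we have $\mathcal E=(u^2+z^2)/2$. A block with mean sign $\chi_i$ acts by
$$u_i=pu_{i-1}+g\chi_iz_{i-1},\qquad z_i=z_{i-1}+\mu g(\chi_iu_{i-1}-z_{i-1}).\tag{7}$$
Put $c_1=c_0/32$, with $c_0$ from Lemma 4, and $L=16/c_1$. Define the linear functionals
$$a=u+Lz,\qquad\Lambda=z+\frac{u}{4L}.$$

**Lemma 3.** *Suppose a pass starts with $a,z\ge0$. Then it ends with values*
$$a^+\ge(1-2h)_+\,a,\qquad z^+\ge(1-2L\mu h)z+c_1\mu h^{q+1}a,$$
*and every iterate of the pass satisfies $\Lambda\ge c_1(\mu a+z)$.*

*Proof.* Let $F_i=\sum_{j\le i}g\chi_jp^{j-1}$. Then $|F_i|\le h$, and $F_m\ge c_0h^{q+1}$ by Lemma 4.

For an arbitrary start $(u_0,z_0)$, let $M=\max_i|z_i|$ and $\tilde u_i=u_i-p^iu_0$. By (7), $|\tilde u_i|\le hM$, and
$$\begin{aligned}z_i-z_0-\mu F_iu_0&=\mu g\sum_{j\le i}(\chi_j\tilde u_{j-1}-z_{j-1})\\&=-\mu\sum_{j\le i}\big[\chi_j(\tilde u_j-\tilde u_{j-1})+g(1-\chi_j^2)z_{j-1}\big].\end{aligned}$$
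The first expression is at most $2\mu gmM$ in absolute value. The second is at most $19\mu M$, by summation by parts: $\chi_j$ changes at most eight times and differs from $\pm1$ at most four times. Hence, for $\mu\le1/80$,
$$|u_i-p^iu_0|\le hM,\qquad|z_i-z_0-\mu F_iu_0|\le40\mu hM,\qquad M\le2(|z_0|+\mu h|u_0|).\tag{8}$$
The starting point is $a(1,0)+z(-L,1)$. By linearity it suffices to treat these two vectors, taking $\mu_0$ small throughout.

*Start $(-L,1)$.* By (8), $M\le3$, $|z_i-1|\le2L\mu h$ and $u_i\ge-Lp^i-3h$. So $a^+\ge h(L-3-2L^2\mu)\ge0$, and $\Lambda\ge1/2$ throughout the pass.

*Start $(1,0)$.* By (8), $|u_i-p^i|\le2\mu h^2$ and $|z_i-\mu F_i|\le80\mu^2h^2$. This gives $z_m\ge c_1\mu h^{q+1}$ if $q=1$ or $h\ge1/2$.

If $q=2$ and $h<1/2$, then $gm\le2h<1$. Expand the product of the matrices in (7) in their off-diagonal entries. Terms with at least three such factors contribute at most $\mu^2(gm)^3\le8\mu^2h^3$ to $|z_m|$. Terms with one such factor sum to
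$$\mu(1-\mu g)^{m-1}\frac g{g'}\sum_ig'\chi_i(1-g')^{i-1},\qquad1-g'=\frac{1-g}{1-\mu g}.$$
Since $g/2\le g'\le g$, Lemma 4 bounds this below by $\frac12\mu c_0(h/2)^3$. So again $z_m\ge c_1\mu h^{q+1}$.

It follows that $a^+\ge1-h-2\mu h^2+16\mu h^{q+1}\ge(1-2h)_+$. Finally, $F_i\ge F_m-p^i$ gives
$$\Lambda\ge\mu F_m+p^i\Big(\frac1{4L}-\mu\Big)-80\mu^2-\frac\mu{2L}.$$
If $h\le1/2$ then $p^i\ge1/2$, and otherwise $F_m\ge4c_1$. In both cases $\Lambda\ge c_1\mu$. ∎

Take $\mu=\mu_0/\tau$ with $4L\mu_0\le1$, so that $\prod_{i<\ell}(1-2L\mu h_i)\ge1/2$. Write $a_k,z_k$ for the values at the start of pass $k$. If $a_0,z_0\ge0$, then every iterate has $\Lambda\ge0$. Since $\mathcal E\ge\Lambda^2/4$, the choice of $\ell$ gives
$$\mathcal E(\bar w)\gtrsim\min_{k\le\ell}(\mu a_k+z_k)^2 .$$

For (a), take $w_*=(0,-(\mu/2)^r)$. Then $z_k\ge z_0/2\asymp\mu^{r+1/2}$ for $k\le\ell$.

For (b), take $w_*=(2^{-r},0)$. Let $k_0\le\ell$ be the first index with $H_{k_0}>1/4$. For $k<k_0$ we have $a_k\ge a_0/2$. For $k_0\le k\le\ell$, Hölder's inequality gives
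$$z_k\gtrsim\mu\sum_{i<k_0}h_i^{q+1}\gtrsim\mu k_0^{-q}.$$
We always have $k_0\le P$. For a constant step-size, $h=H_\ell/\ell\ge\tau/(2P)$, so $k_0\le1+1/(4h)\lesssim P/\tau$. ∎

### B.2 Grouped labels: part (c)

Let $\mu=1/(8\tau)$ and $w_*=0$. With probability $3/4$ a point is *noisy*: $X=(1,0)/\sqrt2$ and $Y$ is a uniform sign. Otherwise it is *clean*: $X=(1,-\sqrt\mu)/\sqrt2$ and $Y=0$.

In the coordinates $u=w_1/\sqrt2$ and $z=\sqrt{\mu/2}\,w_2$,
$$\mathcal E=\tfrac34u^2+\tfrac14(u-z)^2\ge\tfrac3{16}z^2 .$$
A block with clean fraction $\beta$ and mean label $\bar y$ acts by
$$u\mapsto pu+g\beta z+g\bar y,\qquad z\mapsto z+\mu g\beta(u-z).$$
The linear part of this map has nonnegative entries.

With probability at least $1/3$, there are between $n/6$ and $n/3$ clean points, and the number of positive labels is at least three more than half the number of noisy points. On this event, split the clean points evenly between the two ends of the sample. A pass in either direction then consists of:

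1. a run of at least $m/24$ clean blocks;
2. at most one mixed block;
3. a run of $l\ge m/2$ noisy blocks;
4. at most one mixed block;
5. a second clean run.

Give each mixed block $\bar y\ge0$, keeping at least $lb/2+2$ positive labels for the noisy run. Arrange that run in the reverse of the order in Lemma 4.

The noisy run leaves $z$ fixed and maps $u$ to $p^lu+F$, where $F\ge c_0(h/2)^{q+1}$. Consequently $u\ge0$ outside that run, and $z\ge0$ at every step.

A run of $i$ clean blocks acts by
$$(u,z)\mapsto\big(u-\omega(u-z),\ z+\mu\omega(u-z)\big),\qquad\omega=\frac{1-(1-(1+\mu)g)^i}{1+\mu}.$$
It conserves $u+z/\mu$, and $\frac12(1-p^i)\le\omega\le h$. In particular, $\omega\ge h/48$ for the first run. Each clean run or mixed block retains at least the fraction $1-\mu h$ of $z$. So the values at the starts of passes satisfy
$$u_{k+1}\ge(1-h_k)u_k+\phi_k,\qquad z_{k+1}\ge(1-4\mu h_k)z_k+c\mu h_ku_k+\psi_k,$$
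where $(\phi_k,\psi_k)\ge0$ is the image of $(0,0)$ under pass $k$. Since $p\ge1/2$, conservation in the last run gives $\phi_k+\psi_k/\mu\ge F/2\gtrsim h_k^{q+1}$.

Fix $k\ge\ell$, and let $\mathcal I=\{i:1\le H_k-H_{i+1}\le\tau\}$. Then $\sum_{i\in\mathcal I}h_i\ge\tau-3$. For $i\in\mathcal I$,
$$\prod_{i<j<k}(1-4\mu h_j)\ge\frac12,\qquad\sum_{i<j<k}h_j\prod_{i<j'<j}(1-h_{j'})=1-\prod_{i<j<k}(1-h_j)\ge\frac12 .$$
Unrolling the recursion and applying Hölder's inequality,
$$z_k\gtrsim\sum_{i\in\mathcal I}(\psi_i+\mu\phi_i)\gtrsim\mu\sum_{i\in\mathcal I}h_i^{q+1}\ge\mu\frac{(\tau-3)^{q+1}}{P^q}\gtrsim\Big(\frac\tau P\Big)^q .$$
Within pass $k$, $z$ stays above $z_k/2$. The passes $k\ge\ell$ carry at least half the weight, and $z\ge0$ elsewhere. This proves (c). ∎

### B.3 Sample variance: part (d)

Let $d=\min\{n,\lfloor\tau^\nu\rfloor\}$. Let $X$ be uniform on $d$ orthogonal vectors of squared norm $d/\tau$, and let $Y$ be an independent uniform sign. Then $w_*=0$ and $\mathcal N(\lambda)=d/(1+\lambda\tau)\le\lambda^{-\nu}$. Keep the original order.

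Suppose an input occurs $n_1$ times. The prediction of $\bar w$ at this input is $\sum c_iy_i$, summed over those occurrences, with coefficients that depend only on the inputs. Setting these labels to $1$ shows that
$$\sum_ic_i\ge\tfrac12\big(1-\exp(-dn_1/n)\big),$$
because the step-sizes used before pass $\ell$ sum to at least $2H_\ell\ge\tau$. The conditional variance of the prediction is at least $(\sum c_i)^2/n_1$.

By the Paley–Zygmund and Markov inequalities, $n/(2d)\le n_1\le16n/d$ with probability at least $1/16$. The risk is therefore $\gtrsim d/n$. ∎

## C Auxiliary Technical Results

We use three standard facts.

- **(F1)** Let $\bar V$ be the mean of $n$ i.i.d. centered Hilbert-valued variables with norm at most $M$ and second moment at most $\sigma^2$. Then $(\mathbb E\|\bar V\|^a)^{1/a}\le C_a(\sigma/\sqrt n+M/n)$ for $a\ge2$ [18].
- **(F2)** Bounded positive operators satisfy the Cordes inequality $\|S^aT^a\|\le\|ST\|^a$ for $0\le a\le1$ (see [12]).
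- **(F3)** For positive compact operators of norm at most $1$ and $r\ge1$, we have $\|S^r-T^r\|_{HS}\le r\|S-T\|_{HS}$. This follows by expanding in their two eigenbases.

**Lemma 4.** *Let $l\ge4$, and suppose that at least $lb/2+2$ of $lb$ signs are positive. The signs can be arranged in $l$ blocks of size $b$ whose means $\chi_1,\dots,\chi_l$ have the following properties.*

1. *The sequence changes value at most eight times, and differs from $\pm1$ at most four times.*
2. *For all $g\in(0,1)$, with $p=1-g$ and $c_0=8^{-3}$,*
$$\sum_{i=1}^lg\chi_ip^{i-1}\ge c_0(1-p^l)^{q+1}.$$
3. *If $q=2$, the same inequality holds for the reversed sequence.*

*Proof.* Let $k=\lfloor l/2^q\rfloor\ge l/8$. With exponents denoting repetition, consider the reference sequences
$$(+^k,\,0^{\,l-2k},\,-^k)\quad\text{for }q=1,\qquad(+^k,\,-^k,\,0^{\,l-4k},\,-^k,\,+^k)\quad\text{for }q=2 .$$
The second is a palindrome. Their weighted sums are, respectively,
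$$(1-p^k)(1-p^{l-k})\qquad\text{and}\qquad(1-p^k)^2(1-p^{l-2k}).$$
By concavity, each factor is at least $(1-p^l)/8$.

Fill each of the at most three zero blocks with $\lceil b/2\rceil$ positive signs followed by negative ones. The whole arrangement then uses at most $lb/2+2$ positive signs. Change negative signs to positive, from left to right, until the count is correct. The resulting means dominate the reference sequence, which gives properties 2 and 3. This step creates at most one further mixed block, which gives property 1. ∎
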